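# On the data complexity of optimal Petrov-Galerkin weighting functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator network PG-VarMiON of Charles et al. learns $N$ optimal Petrov-Galerkin weighting functions from $m$ forward solves of a PDE. Its loss, when integrated exactly, sees only the $N$ trial coefficients of each solution. We determine how much any method can learn from this information, for steady advection-diffusion on the unit cube in dimension $d\ge2$, with the tensor sine basis and the $L^2$ norm. The error is the worst-case distance to the optimal Petrov-Galerkin solution over sources bounded by one. The training sources are fixed in advance, $m\ge C_0N$, and the labels have an arbitrarily small positive tolerance. If the unknown diffusivity lies in $[1,2]$ and the mesh Péclet number is at most one, the minimax error is of order $(mN)^{-1/d}$. If the incompressible velocity may be arbitrarily large, it is of order $m^{-1/d}N^{-1/d^2}$, up to a factor $\log^{2/d}(eN)$. The latter lower bound uses smooth vortices with known constant diffusivity. The corresponding upper bound holds for all bounded divergence-free velocities and all bounded diffusivities $\kappa\geq1$, with a constant depending only on $d$.

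## 1 Introduction

An optimal Petrov-Galerkin method returns the best approximation of a PDE solution in a prescribed trial space [2]. Its weighting functions solve adjoint problems and are rarely available in closed form. Charles et al. [1] proposed to learn them from pairs of sources and forward solutions, using a network called PG-VarMiON. They bound its error by a projection error, a quadrature error and the error in the weighting functions. Their advection-diffusion experiments suggest that few training pairs are needed, but their estimate does not involve the number of pairs. It therefore leaves open how small the last term can be made.

The data needed to learn an entire elliptic solution operator has been studied extensively. For self-adjoint problems with fully resolved outputs, polylogarithmically many solves suffice [3, 4]. Without the adjoint, Boullé, Halikias, Otto and Townsend [5] obtain algebraic rates from regularity of the adjoint solutions. For the coefficient classes considered here, the available regularity is a uniform $H^1$ bound, and their method gives the rate $m^{-1/d}$ from $m$ solves. The role of the adjoint is examined further in [6]. Gallmeier and Otto [7] obtain polylogarithmic forward-only bounds for asymptotically smooth kernels, and minimax rates for noisy data appear in [8]. Closest to our observation model, Caiazzo, Maier and Peterseim [9] reconstruct an effective model from low-resolution measurements, at the scale of those measurements. To our knowledge, the joint dependence on the number of solves and the output resolution has not been determined, nor has a sharp rate that is uniform in the Péclet number.

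In this paper we find both, in the second case up to a logarithm. We work with $N$ tensor sine functions on the cube, the $L^2$ norm and $m\geq C_0N$ training pairs. Learning each weighting function from its own labels cannot beat $m^{-1/d}$. Learning them together gives $(mN)^{-1/d}$ if the diffusivity has bounded contrast and the flow is resolved, so that each pair is worth $N$ scalar measurements. We then construct vortices for which a pair is worth only about $N^{1/d}$ measurements. Finally, we show that no incompressible flow is worse by more than a logarithmic factor. In two dimensions, the setting of the vortex experiment in [1], the two rates are $m^{-1/2}N^{-1/2}$ and $m^{-1/2}N^{-1/4}$.

The exponent $1/d^2$ arises because a fast flow can make all weighting functions depend on a single first integral, along which the trial space resolves only $N^{1/d}$ modes. In the other direction, every weighting function can be cut along its own level sets into about $N^{1/d}$ pieces. Each piece is close to another weighting function and is nearly sparse, so it can be recovered by compressed sensing.

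Several tools are borrowed. The antipodal argument is standard for nonlinear widths [10], and the large-drift limit follows [11]. The operator $R$ in Section 5 is a penalized version, as in [12], of the fine-scale Green's operator of [13, 14]. We also use Combes–Thomas weights [15], periodic probing as in [3], the truncation estimates of [16] and the null space property of [17].

Section 2 sets up the PDE, and Section 3 describes the learning problem and states the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 concludes.

## 2 Problem Formulation

Let $\Omega=(0,1)^d$ with $d\ge2$. We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm and $(\cdot,\cdot)$ for the $L^2$ inner product. Constants hidden in $\lesssim$ and $\asymp$ depend only on $d$. Consider
$$-\nabla\cdot(\kappa\nabla u)+\mathbf c\cdot\nabla u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$
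The coefficients $g=(\kappa,\mathbf c)$ belong to
$$\mathbb G_{\rm all}=\{\kappa\in L^\infty,\ \kappa\ge1,\ \mathbf c\in L^\infty,\ \nabla\cdot\mathbf c=0\}.$$
The condition $\kappa\geq 1$ is a normalization, and the advection-dominated regime corresponds to large $\mathbf c$.

### 2.1 Variational form

The adjoint operator $A:H^1_0\to H^{-1}$ is given by
$$\langle Av,w\rangle=\int_\Omega\kappa\nabla v\cdot\nabla w-(\mathbf c\cdot\nabla v)\,w .$$
Since $\mathbf c$ is divergence-free, every piecewise $C^1$ Lipschitz function $\beta$ with $\beta(0)=0$ satisfies
$$\langle Av,\beta(v)\rangle=\int_\Omega\kappa\,\beta'(v)|\nabla v|^2. \tag{2.2}$$
In particular, $A$ is invertible and $\|\nabla A^{-1}\phi\|_2\le\|\phi\|_2$.

### 2.2 Optimal weighting functions

As in the diffusion and vortex experiments of [1], the trial space $\bar V$ is spanned by the orthonormal functions $2^{d/2}\prod_i\sin(\pi k_ix_i)$ with $1\le k_i\le K$. We number them $\phi_1,\dots,\phi_N$, where $N=K^d$ and $\phi_1>0$ is the lowest mode.

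The optimal weighting function of $\phi\in\bar V$ is $\psi_\phi=A^{-1}\phi$. It satisfies $(u,\phi)=(f,\psi_\phi)$. The optimal Petrov-Galerkin solution, which is the $L^2$ projection of $u$ onto $\bar V$, is therefore
$$\bar u(f)=\sum_{i=1}^N(f,\psi_{\phi_i})\,\phi_i .$$

We use two subclasses of $\mathbb G_{\rm all}$:
$$\mathbb G_{\rm res}=\{1\le\kappa\le2,\ \|\mathbf c\|_\infty\le K\},\qquad \mathbb G_{\rm flow}=\{\kappa=1,\ \mathbf c\in C_c^\infty(\Omega)\}.$$
In $\mathbb G_{\rm res}$ the mesh Péclet number $\|\mathbf c\|_\infty/K$ is at most one.

## 3 Data Complexity of PG-VarMiON

### 3.1 Training

The coefficients are fixed but unknown. Let $u_j$ be the solutions for training sources $f_1,\dots,f_m$, scaled so that $\|f_j\|_2\le1$. The network outputs $\hat u_j$ lie in $\bar V$, so the exactly integrated loss is
$$\frac1m\sum_j\|u_j-\hat u_j\|_2^2=\frac1m\sum_j\|\bar u(f_j)-\hat u_j\|_2^2+\text{const}.$$
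Training thus depends on the solutions only through the *labels* $\bar u(f_j)$. We assume that each label is supplied with $L^2$ error at most $\delta>0$.

A *learning rule* is any map from these data to a surrogate $f\mapsto\hat u(f)$. The sources in [1] are normalized to take values in $[-1,1]$. Accordingly, we measure the error by
$$\mathcal E=\sup\{\|\bar u(f)-\hat u(f)\|_2:\ f\in C(\bar\Omega),\ |f|\le1\}.$$
The minimax error over a class $\mathbb G$ is
$$e(m,\mathbb G)=\inf_{f_1,\dots,f_m}\ \inf_{\delta>0}\ \inf_{\text{rules}}\ \sup_{g\in\mathbb G}\ \sup_{\text{data}}\ \mathcal E .$$

For two coefficient pairs $g,g'$, duality gives
$$\sup_{|f|\le1}\|\bar u(f)-\bar u'(f)\|_2=\sup_{\phi\in\bar V,\ \|\phi\|_2=1}\|\psi_\phi-\psi'_\phi\|_1. \tag{3.1}$$
If $g$ and $g'$ can produce the same data, every rule has error at least half of (3.1) for one of them. Conversely, consider the rule that returns the weighting functions of any $g'\in\mathbb G$ consistent with the data. Its error is at most the supremum of (3.1) over pairs whose labels differ by at most $2\delta$.

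### 3.2 Main result

**Theorem 3.1.** There is a constant $C_0=C_0(d)$ such that, for all $K\ge1$ and $m\ge C_0N$,
$$e(m,\mathbb G_{\rm res})\asymp(mN)^{-1/d}, \tag{3.2}$$
$$m^{-1/d}N^{-1/d^2}\lesssim e(m,\mathbb G_{\rm flow})\le e(m,\mathbb G_{\rm all})\lesssim\log^{2/d}(eK)\;m^{-1/d}N^{-1/d^2}. \tag{3.3}$$
The lower bound in (3.2) holds for all $m\ge1$, and the lower bound in (3.3) holds for all $m\ge K^{d-1}$.

**Remark 3.2.** For a surrogate $\hat u(f)=\sum_i(f,\hat\psi_i)\phi_i$ we have $\mathcal E\le\sum_i\|\psi_{\phi_i}-\hat\psi_i\|_2$. This sum is the weighting-function term in the error estimate of [1, Section 3.2]. The lower bounds therefore apply to that term, whatever the network, the optimizer or the number of sensors. The projection error $\|u-\bar u\|_2$ is a separate, orthogonal contribution.

**Remark 3.3.** The lower bound (3.2) with $K=1$ shows that a method which fits $\psi_{\phi_1}$ from the numbers $(u_j,\phi_1)$ alone has worst-case error $\gtrsim m^{-1/d}$. The exactly integrated least-squares problem for the BNet baseline of [1] decouples in this way. Any gain over $m^{-1/d}$ must come from sharing labels between weighting functions.

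## 4 Lower Bounds

We start with a lemma common to both constructions.

**Lemma 4.1.** For each $\tau\in[-1,1]^n$, suppose that the weighting functions of some sequence in $\mathbb G$ converge in $L^2$ to limits $\psi^\tau_\phi$, $\phi\in\bar V$. Assume that:

1. each $\psi_\phi^\tau$ depends continuously on $\tau$ in $L^2$;
2. $\psi^\tau_\phi$ is independent of $\tau$ for all $\phi$ in a subspace of codimension at most $r$;
3. $\|\psi^\tau_{\phi_1}-\psi^{\tau'}_{\phi_1}\|_1\ge\rho$ whenever $|\tau-\tau'|^2\ge n$.

If $n\ge2mr$, then $e(m,\mathbb G)\ge\rho/2$.

*Proof.* Fix the sources and put $k=mr$. By conditions 1 and 2, the limiting labels are determined by a continuous map $\Phi:[-1,1]^n\to\mathbb R^k$.

Identify the sphere $S^k$ with the real polynomials $p$ of degree at most $k$ whose coefficient vector has norm one. At most $k$ of the numbers $|p(1)|,\dots,|p(n)|$ vanish. By compactness, the $(k+1)$-st smallest is bounded below by some $\epsilon>0$. Let $\tau_a(p)$ be $p(a)/\epsilon$ clipped to $[-1,1]$. The map $p\mapsto\tau(p)$ is odd and continuous, and at least $n/2$ of its coordinates equal $\pm1$.

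The Borsuk–Ulam theorem gives $\tau$ with $\Phi(\tau)=\Phi(-\tau)$ and $|2\tau|^2\ge 2n$. For any $\delta>0$, coefficients far enough along the sequences for $\tau$ and $-\tau$ both admit the common limiting labels as data. Condition 3 and (3.1) finish the proof. ∎

### 4.1 Diffusion problem

**Proposition 4.2.** For all $m\ge1$ we have $e(m,\mathbb G_{\rm res})\gtrsim(mN)^{-1/d}$. This holds already for $\mathbf c=0$ and smooth $\kappa$.

*Proof.* Let $\psi_*=2\phi_1/(3d\pi^2)$, the weighting function of $\phi_1$ for $\kappa=3/2$. On $[\frac18,\frac38]^d$ we have $\partial_1\psi_*\gtrsim1$. Divide this cube into $n=\nu^d$ cells $x_a+\eta[0,1]^d$, where $\nu=\lceil(2mN)^{1/d}\rceil$ and $\eta=1/(4\nu)$. Fix $\zeta\in C_c^\infty((0,1)^d)$ with $\nabla\zeta=e_1$ on a subcube, and set
$$v_\tau=\eta\sum_a\tau_a\,\zeta\Big(\frac{x-x_a}{\eta}\Big),\qquad b_\tau=\nabla\psi_*\cdot\nabla v_\tau,\qquad\kappa_\tau=\tfrac32+\epsilon b_\tau .$$
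For small $\epsilon$ we have $1\le\kappa_\tau\le2$. Conditions 1 and 2 of Lemma 4.1 hold with $r=N$ and constant sequences.

Write $\psi^\tau=\psi^\tau_{\phi_1}$. The energy estimate gives $\|\nabla(\psi^\tau-\psi_*)\|_2\lesssim\epsilon$. Subtract the equations for $\tau$ and $\tau'$ and test with $v=v_\tau-v_{\tau'}$:
$$\tfrac32(\psi^\tau-\psi^{\tau'},\Delta v)=\epsilon\,(b_\tau\nabla\psi^\tau-b_{\tau'}\nabla\psi^{\tau'},\nabla v)=\epsilon\|b_\tau-b_{\tau'}\|_2^2+O(\epsilon^2).$$
Here $\|b_\tau-b_{\tau'}\|_2^2\gtrsim|\tau-\tau'|^2/n$ and $\|\Delta v\|_\infty\lesssim\nu$. Fixing $\epsilon$ small gives condition 3 with $\rho\gtrsim1/\nu$. ∎

### 4.2 Advection-diffusion problem

**Proposition 4.3.** For $m\ge K^{d-1}$ we have $e(m,\mathbb G_{\rm flow})\gtrsim(mK)^{-1/d}$.

*Proof.* We build vortices whose stream surfaces carry $n\asymp mK$ independent corrugations, chosen so that only $O(K)$ trial directions can detect them. Put
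$$r=dK+3,\qquad\nu=\lceil(2mr)^{1/d}\rceil+dK,\qquad n=\nu^d .$$
Then $n\geq 2mr$ and $\nu\lesssim(mK)^{1/d}$.

*Step 1: coordinates.* Start with the segment $\sigma\in[0,1]$ in $\mathbb R$. For $j=1,\dots,d-1$, translate the current set so that its first coordinate is positive, and then replace $(y_1,y')$ by $(y_1\cos\theta_j,y_1\sin\theta_j,y')$. After shrinking, this gives an embedding $\xi$ of $[0,1]\times\mathbb T^{d-1}$ into $(-1,1)^d$. Its components have degree at most one in $\sigma$ and trigonometric degree at most one in each angle.

Define $x$ by $\cos\pi x_i=\xi_i$. Then $(\sigma,\theta)$ are coordinates on a fixed shell in $\Omega$. Replacing $\sigma$ by $1-\sigma$ if necessary, we assume that $\sigma$ increases inward.

The ratio $\sin(\pi kx)/\sin(\pi x)$ is a polynomial of degree $k-1$ in $\cos\pi x$. Hence every $\phi\in\bar V$ satisfies, on the shell,
$$\phi\,dx=q_\phi(\sigma,\theta)\,d\sigma\,d\theta, \tag{4.1}$$
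where $q_\phi$ has degree at most $dK$ in $\sigma$ and in each angle.

*Step 2: the stream surfaces.* Let $\mathcal F(t)=|\nu^{-1}\sum_{j=0}^{\nu-1}e^{ijt}|^2$. Its $\nu$ translates by $2\pi a/\nu$ sum to one and form a nodal basis at those points.

Choose $\nu^{d-1}$ smooth bumps $\beta_b(\sigma,\theta_2,\dots,\theta_{d-1})$ with disjoint supports in $\{0.4<\sigma<0.6\}$, such that $0\le\beta_b\le1$, $|\nabla\beta_b|\lesssim\nu$ and $\int\beta_b^2\gtrsim\nu^{1-d}$. Define
$$s_\tau=\sum_{a,b}\tau_{ab}\,\mathcal F(\theta_1-2\pi a/\nu)\,\beta_b .$$
This function has degree less than $\nu$ in $\theta_1$. For $\tau\in[-1,1]^n$ we have $|s_\tau|\le1$, and $|\nabla s_\tau|\lesssim\nu$ by Bernstein's inequality. Sampling at the $\nu$ nodes identifies at most two frequencies at a time, so Parseval's identity gives
$$\int s_\tau^2\,d\sigma\,d\theta\gtrsim|\tau|^2/n\qquad(\tau\in\mathbb R^n). \tag{4.2}$$

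With $z=e^{i\theta_1}$, set
$$p_\tau=\tfrac1{10}z^\nu s_\tau,\qquad I_\tau=z^{3\nu}\,\frac{1+\overline{p_\tau}}{1+p_\tau},\qquad H_\tau=\sigma+\eta\operatorname{Re}I_\tau,\qquad\eta=\frac\epsilon\nu .$$
Fix $\epsilon=\epsilon(d)$ so small that $\eta\le1/20$ and $|\partial_\sigma H_\tau-1|\le1/2$. Then $|\nabla H_\tau|\lesssim1$. The region $S=\{\frac14<H_\tau<\frac34\}$ does not depend on $\tau$. On $S$, the functions $(H_\tau,\theta)$ are coordinates, with $dx=\mathcal J\,dH\,d\theta$ and $\mathcal J\asymp1$.

Freeze all variables except $\theta_1$. Both $p_\tau$ and $z^{3\nu}(1+\overline{p_\tau})$ are polynomials in $z$, and the second is divisible by $z^{\nu+1}$. Also $|p_\tau|\le1/10$ on the disc. Thus $I_\tau$ has modulus one on the circle and extends analytically to the disc, with a zero of order at least $\nu+1$ at the origin.

It follows that $I_\tau^j$ has no frequencies in $[-\nu,\nu]$ for any integer $j\ne0$. By polynomial approximation, every continuous $G$ satisfies
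$$G(H_\tau)=\frac1{2\pi}\int_0^{2\pi}G(\sigma+\eta\cos t)\,dt+\big(\text{frequencies in $\theta_1$ of modulus}>\nu\big). \tag{4.3}$$
This is a form of Löwner's lemma for inner functions.

*Step 3: the flow and its limit.* Let $\alpha_1,\dots,\alpha_{d-1}$ be rationally independent. Let $\chi$ be smooth, positive on $(\frac14,\frac34)$ and zero elsewhere. In the coordinates $(H_\tau,\theta)$, define
$$\mathbf c_\tau=\chi(H_\tau)\,\mathcal J^{-1}\sum_j\alpha_j\partial_{\theta_j},$$
and extend it by zero. This field is smooth, compactly supported and divergence-free. Fourier expansion in $\theta$ shows that
$$Z_\tau:=\{w\in H^1_0:\mathbf c_\tau\cdot\nabla w=0\}=\{w\in H^1_0:\ w=G(H_\tau)\text{ on }S\text{ for some }G\}.$$

Take $\kappa=1$ and $\mathbf c=\mathrm{Pe}\,\mathbf c_\tau$, and let $\mathrm{Pe}\to\infty$. The weighting functions are bounded in $H^1_0$. Dividing the equation by $\mathrm{Pe}$ shows that every weak limit lies in $Z_\tau$. Testing with $w\in Z_\tau$ removes the advection term. The weighting functions therefore converge in $L^2$ to the unique $\psi^\tau_\phi\in Z_\tau$ with
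$$(\nabla\psi^\tau_\phi,\nabla w)=(\phi,w)\qquad\forall\,w\in Z_\tau. \tag{4.4}$$

The diffeomorphism $(\sigma,\theta)\mapsto(H_\tau-\eta\cos3\nu\theta_1,\theta)$, extended by the identity, pulls $Z_0$ back to $Z_\tau$. It depends continuously on $\tau$ in $C^1$. After this change of variables, (4.4) is a coercive problem on a fixed space whose data are continuous in $\tau$. This proves condition 1 of Lemma 4.1.

*Step 4: few labels depend on $\tau$.* Impose $\int q_\phi\,d\theta=0$ for all $\sigma$. This amounts to at most $dK+1$ linear conditions on $\phi$. By (4.1), (4.3) and $\nu\ge dK$, the integral of $G(H_\tau)\phi$ over the shell then vanishes for every continuous $G$, and hence for every bounded Borel $G$. In particular, $\int_S\phi w=0$ for all $w\in Z_\tau$.

Let $\tilde\psi$ vanish on $\bar S$ and solve $-\Delta\tilde\psi=\phi$ in $\Omega\setminus\bar S$ with zero boundary values. It belongs to every $Z_\tau$. If $w\in Z_\tau$ equals $G(H_\tau)$ on $S$, then
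$$(\nabla\tilde\psi,\nabla w)-(\phi,w)=\ell_1(\phi)\,G(\tfrac14)+\ell_2(\phi)\,G(\tfrac34).$$
The boundary fluxes $\ell_1,\ell_2$ are linear in $\phi$ and independent of $\tau$. Requiring both to vanish gives $\psi_\phi^\tau=\tilde\psi$ for all $\tau$. So condition 2 holds with $r=dK+3$.

*Step 5: separation.* Write $\psi^\tau_{\phi_1}=F_\tau(H_\tau)$ on $S$. Test (4.4) with functions of $H_\tau$ that vanish outside the outer boundary of $S$ and are constant inside its inner boundary. This gives
$$F_\tau'(t)\int_{\mathbb T^{d-1}}\big(|\nabla H_\tau|^2\mathcal J\big)\big|_{H_\tau=t}\,d\theta=\int_{\text{inside }\{H_\tau=t\}}\phi_1 .$$
Hence $F_\tau'\gtrsim1$.

For the rest of this step, norms are taken on $\{0.4<\sigma<0.6\}\subset S$ with the measure $d\sigma\,d\theta$. By (4.3), $H_\tau$ and $H_{\tau'}$ have the same distribution there.

For each $t$, the sets $\{F_\tau(H_{\tau'})>t\}$ and $\{F_{\tau'}(H_{\tau'})>t\}$ are nested. The first has the same measure as $\{F_\tau(H_\tau)>t\}$. Among pairs of sets with given measures, nested sets have the smallest symmetric difference. Integrating in $t$ therefore gives
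$$\|F_\tau(H_{\tau'})-F_{\tau'}(H_{\tau'})\|_1\le\|\psi^\tau_{\phi_1}-\psi^{\tau'}_{\phi_1}\|_1 .$$
By the triangle inequality,
$$2\|\psi^\tau_{\phi_1}-\psi^{\tau'}_{\phi_1}\|_1\ge\|F_\tau(H_\tau)-F_\tau(H_{\tau'})\|_1\gtrsim\eta\,\|\operatorname{Re}(I_\tau-I_{\tau'})\|_1 .$$

Put $s=s_{\tau-\tau'}$. Since $\overline{p_\tau}\,p_{\tau'}$ is real,
$$\operatorname{Re}(I_\tau-I_{\tau'})=2\operatorname{Im}(p_\tau-p_{\tau'})\,\operatorname{Im}\frac{z^{3\nu}}{(1+p_\tau)(1+p_{\tau'})}=\tfrac15\,s\,\sin(\nu\theta_1)\big(\sin(3\nu\theta_1)+\varrho\big),$$
where $|\varrho|\le0.9^{-2}-1<\frac14$. The degree of $s^2$ in $\theta_1$ is below $2\nu$, so $\|s\sin(\nu\theta_1)\sin(3\nu\theta_1)\|_2=\frac12\|s\|_2$. Thus
$$\|\operatorname{Re}(I_\tau-I_{\tau'})\|_2\ge\tfrac1{20}\|s\|_2 .$$
By (4.2), this is $\gtrsim1$ when $|\tau-\tau'|^2\ge n$. The function is bounded by $2$, so its $L^1$ norm is also $\gtrsim1$. Condition 3 follows with $\rho\gtrsim1/\nu$. ∎

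**Remark 4.4.** For a fixed tolerance $\delta\le1/2$, both lower bounds extend to random and adaptively chosen sources, with $m$ replaced by $m\log(1/\delta)$ and with probability at least $1/2$.

To see this, note that for each source the limiting label lies in a bounded part of an $r$-dimensional affine space. Report it rounded to a $\delta/2$-net with $(C/\delta)^r$ points. For each random seed, the rule then has at most $(C/\delta)^{mr}$ possible outputs.

The Gilbert–Varshamov bound provides $e^{n/8}$ sign vectors with pairwise $|\tau-\tau'|^2\ge n$. For each, take coefficients far along its sequence. Any one output has error below $\rho/4$ for at most one of them. It remains to take $n$ to be a large multiple of $mr\log(1/\delta)$ and average over $\tau$.

## 5 Upper Bounds

### 5.1 Training sources and a two-scale splitting

For $\lambda$ a power of two, let $P_\lambda$ average over the dyadic cubes of side $1/\lambda$. Let $D_\lambda=P_{2\lambda}-P_\lambda$, with range $W_\lambda$. For $q=1,2$ and any union $U$ of such cubes,
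$$\|D_\lambda v\|_{L^q(U)}+\|v-P_\lambda v\|_{L^q(U)}\lesssim\lambda^{-1}\|\nabla v\|_{L^q(U)}. \tag{5.1}$$

Let $\lambda_0$ be the largest power of two with $\lambda_0^d\le m/3$. For large $C_0$ we have $\lambda_0\ge K$ and $N\le m/3$. The training sources always include $\phi_1,\dots,\phi_N$ and the indicator functions of the dyadic cubes of side $1/\lambda_0$. The remaining $m/3$ sources are chosen below.

Let $J$ be a tensor product of normalized powers of Fejér kernels with period 2, of degree at most $K$ in each variable. A fixed, sufficiently high power gives $\int J(t)(1+K|t|)^{d+3}dt\lesssim1$, the integral being over $[-1,1]^d$. Let $Mv$ be the convolution of $J$ with the odd periodic extension of $v$. Then $M$ is symmetric and positive semidefinite, maps into $\bar V$, and is a contraction on $L^1$ and $L^2$.

Write $v(x)-v(x-t)$ as a line integral and extend weights by even reflection. For $v\in H^1_0$ and $q=1,2$ this yields
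$$\|\omega(v-Mv)\|_q\lesssim K^{-1}\|\omega\nabla v\|_q \tag{5.2}$$
for every positive weight satisfying $\omega(x)\le(1+K|x-x'|)^{d+2}\omega(x')$.

For a parameter $0<\mu\le K^2$, define
$$R=(A+\mu M)^{-1},\qquad T=\mu RM=\mathrm{Id}-RA .$$

From now on, $g$ and $g'$ are coefficient pairs whose labels differ by at most $2\delta$, and primes refer to $g'$. Fix a unit vector $\phi\in\bar V$, and put $\psi=\psi_\phi$, $\psi'=\psi'_\phi$ and $Y=T-T'$. Terms written $O(\delta)$ have constants that may depend on $m$, $K$ and the sources, but not on the coefficients. By Section 3.1, it suffices to bound $\|\psi-\psi'\|_1$ up to $O(\delta)$.

**Lemma 5.1.** If $v\in H_0^1$ and $\|\nabla v\|_2\lesssim1$, then $(f_j,Yv)=O(\delta)$ for every training source. Moreover, for $q=1,2$ and dyadic $\Lambda\ge\lambda_0$,
$$\|\psi-\psi'\|_q\lesssim\sum_{\lambda_0\le\lambda<\Lambda}\|D_\lambda Y\psi\|_q+\frac{\|\nabla(R-R')\phi\|_q}{\lambda_0}+\frac1\Lambda+O(\delta). \tag{5.3}$$

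*Proof.* The function $\varphi=\mu M(v-Tv)$ lies in $\bar V$, has norm bounded in terms of $K$, and satisfies $Tv=\psi_\varphi$. Agreement of the labels gives $(f_j,\psi_\varphi-\psi'_\varphi)=O(\delta)$.

The sources span a space containing $\bar V$, so $M(\psi_\varphi-\psi'_\varphi)=O(\delta)$. Since
$$(A'+\mu M)(T'v-\psi'_\varphi)=\mu M(\psi_\varphi-\psi_\varphi'),$$
we have $T'v=\psi'_\varphi+O(\delta)$ in $H^1$. This proves the first claim.

Next, $\psi=T\psi+R\phi$, and likewise for $\psi'$. Hence
$$\psi-\psi'=Y\psi+(R-R')\phi+T'(\psi-\psi').$$
The last term is $O(\delta)$ because $M(\psi-\psi')=O(\delta)$. The indicator sources give $P_{\lambda_0}(\psi-\psi')=O(\delta)$. Expanding $\psi-\psi'$ in the $D_\lambda$ and using (5.1) gives (5.3). ∎

### 5.2 Resolved flows

**Proposition 5.2.** For $m\ge C_0N$ we have $e(m,\mathbb G_{\rm res})\lesssim(mN)^{-1/d}$.

*Proof.* Take $\mu=\epsilon K^2$. For a cube $Q$, let $\omega_Q(x)=(1+\gamma K\operatorname{dist}(x,Q))^{-d-2}$.

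*Step 1: localization.* For $v\in H_0^1$, the function $y=RAv$ solves $(A+\mu)y=Av+\mu(y-My)$. Test with $\omega_Q^2y$, and write $X=\|\omega_Q\nabla y\|_2$ and $Z=K\|\omega_Qy\|_2$. The advection term on the left equals $\int y^2\omega_Q\,\mathbf c\cdot\nabla\omega_Q$. Using $|\nabla\omega_Q|\lesssim\gamma K\omega_Q$, $|\mathbf c|\le K$ and (5.2), we obtain
$$X^2+\epsilon Z^2\lesssim(\epsilon+\gamma)XZ+\gamma Z^2+\|\omega_Q\nabla v\|_2(X+Z).$$
Fix $\epsilon$ small, and then $\gamma$ much smaller. It follows that $X\lesssim\|\omega_Q\nabla v\|_2$. Since $Y=R'A'-RA$,
$$\|\nabla Yv\|_{L^2(Q)}\lesssim\|\omega_Q\nabla v\|_2. \tag{5.4}$$
The same calculation for $y=R\phi$ with weight one gives $\|\nabla R\phi\|_2\lesssim1/K$, and likewise for $R'$.

*Step 2: the sources.* For each dyadic $\lambda\in[\lambda_0,\Lambda)$, let $\ell$ be the smallest power of two with $\ell\geq K^{-1}(\Lambda/\lambda)^{1/2}$, capped at $1$. Use as sources a basis of those functions in $W_\lambda$ that are $4\ell$-periodic in each variable. Their total number is
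$$\lesssim\sum_\lambda(\ell\lambda)^d\lesssim(\Lambda/K)^d .$$
We may therefore take $\Lambda\asymp Km^{1/d}$ with $\Lambda\geq\lambda_0$.

*Step 3: the error at one level.* If $\ell=1$, the sources span $W_\lambda$ and $D_\lambda Y\psi=O(\delta)$. Otherwise, let $Q$ be a dyadic cube of side $\ell$, and let $Q'$ range over its other translates by $4\ell\mathbb Z^d$ inside $\Omega$. For $v$ as in Lemma 5.1, the periodization of $D_\lambda Yv$ is $O(\delta)$. Therefore
$$\|D_\lambda Yv\|_{L^2(Q)}\le\sum_{Q'}\|D_\lambda Yv\|_{L^2(Q')}+O(\delta). \tag{5.5}$$

Extend $\psi$ by zero. Let $\chi$ be a cutoff equal to one on the concentric cube $3Q$, supported in $5Q$, with $|\nabla\chi|\lesssim1/\ell$. Put $v_Q=\chi(\psi-a)$, where $a$ is the mean of $\psi$ on $5Q$ if $5Q\subset\bar\Omega$, and $a=0$ otherwise. In the second case $\psi$ vanishes on a subcube of $5Q$ of side $\ell$. In both cases $v_Q\in H^1_0$, and Poincaré's inequality gives $\|\nabla v_Q\|_2\lesssim\|\nabla\psi\|_{L^2(5Q)}$.

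Split $\psi=(\psi-v_Q)+v_Q$ and apply (5.5) to the second part. The gradient of the first part vanishes on $3Q$. The cube $Q+4\ell j$ lies at distance at least $\ell|j|_\infty$ from $5Q$. So (5.1) and (5.4) give
$$\lambda\|D_\lambda Y\psi\|_{L^2(Q)}\lesssim\|\omega_Q\nabla\psi\|_{L^2(\Omega\setminus3Q)}+(K\ell)^{-d-2}\|\nabla\psi\|_{L^2(5Q)}+O(\delta).$$
Square and sum over $Q$, using $\sum_{Q:\,x\notin3Q}\omega_Q(x)^2\lesssim(K\ell)^{-2d-4}$. The result is
$$\|D_\lambda Y\psi\|_2\lesssim\lambda^{-1}(\lambda/\Lambda)^{(d+2)/2}+O(\delta).$$
Inserting this in (5.3) yields
$$\|\psi-\psi'\|_2\lesssim\Lambda^{-1}+(K\lambda_0)^{-1}+O(\delta)\lesssim(mN)^{-1/d}+O(\delta).\qquad∎$$

### 5.3 Arbitrary incompressible flows

Estimate (5.4) relied on the bound for the velocity. We replace it by two estimates that do not. Put $L=\log(eK)$ and $\mu=\epsilon K^2/L$. For $h\in H^{-1}$, let
$$\|h\|_{\mathcal M}=\sup\{\langle h,w\rangle:\ w\in H^1_0,\ |w|\le1\}.$$
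For functions we have $\|h\|_{\mathcal M}\le\|h\|_1$.

**Lemma 5.3.** For a suitable $\epsilon=\epsilon(d)$ and every $g\in\mathbb G_{\rm all}$,
$$\|\nabla Rh\|_1\lesssim\frac LK\|h\|_{\mathcal M},\qquad\|\nabla Tv\|_1\lesssim K\|v\|_1 .$$

*Proof.* Let $y\in H^1_0$, and suppose that $\Gamma=\|(A+\mu)y\|_{\mathcal M}$ is finite. By (2.2), every smooth odd increasing Lipschitz function $\beta$ with $|\beta|\le1$ satisfies
$$\int\beta'(y)|\nabla y|^2+\mu\int y\,\beta(y)\le\Gamma .$$
The same holds if $\beta$ is only $C^1$. Normalize so that $\Gamma=\mu$. Letting $\beta$ tend to the sign function gives $\|y\|_1\le1$.

Now take $\beta(t)=\operatorname{sign}(t)\big(1-(1+|t|)^{-\alpha}\big)$ with $0<\alpha\le1/d$, and write $X=\|\nabla y\|_1$. The Cauchy–Schwarz inequality gives the first bound below. Hölder's inequality and $\|y\|_{d/(d-1)}\le X$ give the second:
$$X^2\le\frac\mu\alpha\int(1+|y|)^{1+\alpha}\le\frac{2\mu}\alpha(1+X)^{d\alpha}.$$
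The choice $\alpha=1/(d\log(e+X))$ yields $X^2\lesssim\mu\log(e+X)$, and hence $X^2\lesssim\mu L$. Undoing the normalization,
$$\|\nabla y\|_1\lesssim(L/\mu)^{1/2}\,\Gamma .$$

Apply this to $y=Rh$, which solves $(A+\mu)y=h+\mu(y-My)$. By (5.2),
$$\Gamma\le\|h\|_{\mathcal M}+CK^{-1}(\mu L)^{1/2}\Gamma=\|h\|_{\mathcal M}+C\sqrt\epsilon\,\Gamma .$$
For small $\epsilon$ we get $\Gamma\le2\|h\|_{\mathcal M}$, which proves the first estimate. The second follows by taking $h=\mu Mv$. ∎

**Lemma 5.4.** Let $F(t)=\int_0^t\mathbf 1_{(a,b)}$ with $-\infty\le a\le b\le\infty$. Then $\|AF(\psi)\|_{\mathcal M}\le3$. Moreover, let $t\in\mathbb R$, and let $U$ be a union of dyadic cubes of side $1/\lambda$, on each of which $\psi$ has a median at most $t$. Then
$$\int_U(\psi-t)_+\lesssim\lambda^{-2}\log(e\lambda). \tag{5.6}$$
The same holds with $-\psi$ in place of $\psi$.

*Proof.* First let $F$ be smooth, with $F(0)=0$, $0\le F'\le1$, $F''$ bounded and $\int|F''|\le2$. For bounded $w\in H^1_0$,
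$$\langle AF(\psi),w\rangle=(\phi,F'(\psi)w)-\int\kappa F''(\psi)|\nabla\psi|^2w .$$
By (2.2) with $\beta'=|F''|$, we have $\int\kappa|F''(\psi)||\nabla\psi|^2=(\phi,\beta(\psi))\le2$. So $\|AF(\psi)\|_{\mathcal M}\le3$. Mollifying the given $F$ and passing to the weak limit in $H^1$ proves the first claim.

For $r>0$, let $w_r=\min\{(\psi-t)_+,r\}$. By (2.2), $\|\nabla w_r\|_2^2\le\min(r,1)$. The function $w_r$ vanishes on at least half of each cube in $U$, so Poincaré's inequality gives
$$r^2\,|U\cap\{\psi>t+r\}|\le\|w_r\|^2_{L^2(U)}\lesssim\lambda^{-2}\min(r,1).$$
The measure on the left is also at most one. Integrating it over $r>0$ gives (5.6). ∎

We use the following theorem of Kashin and of Garnaev and Gluskin [18, 19]. For $1\le k\le n$, there is a subspace of $\mathbb R^n$ of codimension at most $k$ on which
$$|x|_2\le C\big(\log(en/k)/k\big)^{1/2}|x|_1 .$$
On this subspace, any set of at most a small multiple of $k/\log(en/k)$ coordinates carries at most half of the $\ell^1$ norm.

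Apply this to Haar coefficients. For every integer $s\ge1$ we obtain $\lesssim s\log(e+\lambda^d/s)$ functions in $W_\lambda$ with the following property. If $w$ is orthogonal to them up to $O(\delta)$, and $S$ is a union of at most $s$ dyadic cubes of side $1/\lambda$, then
$$\|D_\lambda w\|_1\lesssim\|D_\lambda w\|_{L^1(\Omega\setminus S)}+O(\delta). \tag{5.7}$$

**Proposition 5.5.** For $m\ge C_0N$ we have $e(m,\mathbb G_{\rm all})\lesssim\big(L^2/(mK)\big)^{1/d}$.

*Proof.* *Step 1: the sources.* For each dyadic $\lambda\in[\lambda_0,\Lambda)$, use the functions in (5.7) as sources, with
$$s=s_\lambda=\lceil\lambda^{1/2}\Lambda^{d-1/2}L/K\rceil .$$
Since $\lambda^d/s_\lambda\le K$, their total number is $\lesssim L\sum_\lambda s_\lambda\lesssim\Lambda^dL^2/K$. We may therefore take $\Lambda\geq\lambda_0$ with $\Lambda^d\gtrsim mK/L^2$.

*Step 2: cutting along level sets.* Fix a level $\lambda$. On each cube of side $1/\lambda$, choose a median of $\psi$ and a median of $\psi'$. Sort these $2\lambda^d$ numbers and cut the list into $B\le1+2\lambda^d/s$ consecutive blocks of length at most $s$. Choose thresholds
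$$-\infty=t_0\le t_1\le\dots\le t_B=\infty$$
such that block $k$ lies in $[t_{k-1},t_k]$. Let $S_k$ be the union of the cubes that have an entry in block $k$. Define
$$F_k(t)=\int_0^t\mathbf 1_{(t_{k-1},t_k)},\qquad v_k=F_k(\psi),\qquad v_k'=F_k(\psi').$$
The $F_k$ are nondecreasing and sum to the identity. Hence
$$\sum_kv_k=\psi,\qquad\sum_k\|v_k-v_k'\|_1=\|\psi-\psi'\|_1=:E .$$

On a cube outside $S_k$, the median of $\psi$ is either at most $t_{k-1}$ or at least $t_k$. In the first case $v_k$ differs from a constant by at most $(\psi-t_{k-1})_+$. In the second it differs from a constant by at most $(t_k-\psi)_+$. The same holds for $\psi'$ and $v_k'$. By (5.6) and $\lambda\ge K$,
$$\|D_\lambda(v_k-v_k')\|_{L^1(\Omega\setminus S_k)}\lesssim\frac{\log(e\lambda)}{\lambda^2}\le\frac{L}{\lambda K}. \tag{5.8}$$

*Step 3: recovering each piece.* Since $T=\mathrm{Id}-RA$, we have $Yv_k=v_k-v_k'+r_k$, where
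$$r_k=-RAv_k+R'A'v_k'+T'(v_k'-v_k).$$
Lemmas 5.3 and 5.4 give
$$\|\nabla r_k\|_1\lesssim L/K+K\|v_k-v_k'\|_1 .$$
By Lemma 5.1, $Yv_k$ is orthogonal to the sources up to $O(\delta)$. Apply (5.7) with $S=S_k$, and then use (5.8) and (5.1):
$$\|D_\lambda Yv_k\|_1\lesssim\frac1\lambda\Big(\frac LK+K\|v_k-v_k'\|_1\Big)+O(\delta).$$
Summing over $k$,
$$\|D_\lambda Y\psi\|_1\lesssim\frac1\lambda\Big(\frac{BL}K+KE\Big)+O(\delta)\lesssim\frac L{\lambda K}+\frac{\lambda^{d-3/2}}{\Lambda^{d-1/2}}+\frac K\lambda E+O(\delta).$$

*Step 4: summing the levels.* Insert this in (5.3) with $q=1$. Lemma 5.3 gives $\|\nabla(R-R')\phi\|_1\lesssim L/K$. Since $d\ge2$,
$$E\lesssim\frac L{K\lambda_0}+\frac1\Lambda+\frac K{\lambda_0}E+O(\delta).$$
For large $C_0$, the ratio $K/\lambda_0$ is small enough to absorb the third term. Finally, $L/K\le1$ and $\lambda_0\asymp m^{1/d}$, so the first two terms are $\lesssim(L^2/(mK))^{1/d}$. ∎

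Since $K=N^{1/d}$, Propositions 4.2, 4.3, 5.2 and 5.5 together prove Theorem 3.1.

## 6 Conclusion

We have determined how accurately the optimal weighting functions can be learned from the information in the exactly integrated PG-VarMiON loss. For the sine basis on the cube, $m\ge C_0N$ fixed training sources and an arbitrarily small label tolerance, the worst-case errors are as follows.

- Fitting each weighting function from its own labels leaves an error of order at least $m^{-1/d}$.
- For resolved flows with $1\le\kappa\le2$, sharing labels gives $(mN)^{-1/d}$, and no rule does better.
- For incompressible flows of arbitrary strength, the best possible error is $m^{-1/d}N^{-1/d^2}$, up to a factor $\log^{2/d}(eN)$.

Several questions remain. We have not closed the logarithmic gap in (3.3), nor located the Péclet number at which one rate gives way to the other. The vortices of Section 4.2 depend on the training sources and the tolerance, and the proof needs $\delta>0$.

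The upper bounds are attained by selecting coefficients consistent with the data. This does not give an efficient algorithm, and it does not show that gradient training of PG-VarMiON reaches these rates. Finally, the lower bounds concern projected labels. A loss that also used the unresolved part $u_j-\bar u(f_j)$ of each solution would not be subject to them.
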